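# Sharp Almost-Sure Regret Rates on All Time Windows for RAT Selection With Network-Assisted Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen, Nguyen and White proposed using network feedback to accelerate regret-based selection of radio access technologies (RATs). Their convergence theorem gives no rate, covers only averages taken from the first slot, and does not quantify the benefit of feedback. We determine the optimal almost-sure rate on all time windows, including its constant, as a function of the signalling overhead. Payoffs lie in $[0,1]$, the number $m\ge2$ of base stations is fixed, and the other users may adapt to all past selections and messages. After each slot the network may send an arbitrary message, using at most $t^{\gamma+o(1)}$ bits in $t$ slots, where $0\le\gamma<1$. The best asymptotic guarantee for the largest conditional regret on a window ending at $t$ is then $\sqrt{\min\{1/2,1-\gamma\}\,t\ln t}$. For swap regret it is $\sqrt{m-1}$ times larger. An explicit algorithm attains these rates, and no encoding of the feedback improves them. For rates satisfying mild growth conditions, we also find the exact trade-off between window regret and regret from the first slot. In self-play in a fixed game, play on every window much longer than $\sqrt{t\ln t}$ approaches the set of correlated equilibria.**

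***Index Terms*—RAT selection, network feedback, conditional regret, bandit feedback, signalling overhead, correlated equilibrium.**

## I. Introduction

A mobile device is usually within reach of several base stations (BSs), and its throughput at each depends on the choices of other devices. It observes only the station it uses. It must therefore explore to discover better stations, and exploration costs throughput.

Hart and Mas-Colell [2], [3] showed that learning from one's own payoffs can lead to correlated equilibria (CE). Nguyen, Nguyen and White [1] added information supplied by the network, in an algorithm called RLNF. Their main theorem states that a user's positive average conditional regrets vanish almost surely, whatever the other users do. Convergence to the CE set in self-play is deduced from it.

That statement leaves three questions open. How fast can regret vanish? Can it be controlled on recent slots, so that good past performance does not conceal a failure to follow changing loads? How much signalling is needed to do better? Our contributions are the following.

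1) *A Rate on Every Window:* For payoffs in $[0,1]$ and a fixed number of stations, we give an algorithm that uses $O(t^\gamma)$ bits of feedback, $0\le\gamma<1$. Almost surely, its conditional regret on every window ending at $t$ is at most $(1+o(1))\sqrt{\beta t\ln t}$, where $\beta=\min\{1/2,1-\gamma\}$.

2) *A Matching Limit for Arbitrary Feedback:* Against opponents who see past selections and messages, no scheme with this overhead has a smaller constant. This holds even if the network knows all past payoffs at all stations and encodes them freely. Thus $\sqrt t$ bits do not improve the worst-case asymptotic rate at all.

3) *An Exact Trade-off:* Under the growth conditions of Definition 2, regret $h(t)\sqrt t$ from the first slot and regret $H(t)\sqrt t$ on all windows are jointly attainable exactly when $hH$ is asymptotically at least $\beta\ln t$. We prove the corresponding law for deviations that change any given number of stations.

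Section II reviews earlier work, and Section III sets up the model. Section IV gives the algorithm and the theorems, which Section V interprets. Section VI concludes. Proofs are in the appendices.

## II. Related Work

### A. Regret-Based Learning of Correlated Equilibria

Playing an invariant distribution of a matrix of regret weights is a classical device [2], [4]–[6]. It was extended to general families of deviations in [7], and we use it in that form. With payoff-only (bandit) feedback and horizon $T$, Ito [8] bounds the swap pseudo-regret by $O(m\sqrt T)$. Jin *et al.* [9] and Huang and Pan [10] obtain this order with high probability, up to logarithmic factors. These works do not give sharp constants or treat a signalling budget.

### B. Changing Conditions and External Feedback

Regret on intervals was introduced by Hazan and Seshadhri [11], following work on tracking [12]. The closest upper bounds to ours are those for Exp3.S [13] and Neu's Exp3-SIX [14]. They give *external* regret $O(\sqrt{mST\ln(mT)})$ against action sequences with $S$ segments. Zhang [15] handles unknown $S$ against oblivious opponents, up to logarithmic factors. For adaptive opponents, polynomial trade-offs between static and dynamic regret appear in [16], [17]. Crippa, Gur and Light [18] relate dynamic versions of internal regret to CE.

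Regret of order the square root of the window *length* is impossible with bandit feedback [19]. Up to logarithms it becomes possible with one extra observation in every slot [20]. We treat the sublinear budgets between these two cases, allow arbitrary messages, and obtain sharp constants for conditional and swap regret.

Several of our tools are borrowed. Truncating regrets from below is the idea behind regret matching+ [21] and is related to fixed share [12]. Our estimator combines the optimistic bias of [13] with a logarithmic transform in the spirit of [22], [23]. The lower bound uses the posterior matching update of Shayevitz and Feder [24]. Its opponent is modelled on Kyle's insider [25], whose trades cannot be predicted from public information.

## III. Game Model

### A. Throughput and Signalling Model

We follow one user with stations $\mathcal I=\{1,\dots,m\}$, $m\ge2$. Slot $t=1,2,\dots$ has three steps.

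1) The other users, collectively called the *environment*, determine $r_t\in[0,1]^m$. Here $r_t(k)$ is the normalised throughput that our user would obtain at station $k$.
2) Simultaneously, and independently given the past, the user draws a station $i_t$ and observes $r_t(i_t)$. The law of $i_t$ is a function of its earlier selections, payoffs and received messages.
3) The network sends the user a finite, possibly empty, bit string. This may be any randomised function of all payoff vectors, selections and messages so far.

A *scheme* consists of a user rule and a network rule. The environment may know the scheme, randomise privately, and observe all earlier selections and messages. The game need not be stationary.

A scheme has *overhead exponent* $\gamma\in[0,1)$ if, against every environment, it almost surely sends at most $t^{\gamma+o(1)}$ bits in the first $t$ slots. The user's own payoff is not charged to this budget. Throughout,
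$$\beta=\min\{1/2,\,1-\gamma\},\qquad L_t=\ln(t+8).$$

### B. Regret on a Time Window

Fix $n\in\{1,\dots,m\}$ and put $d=\min\{n,m-1\}$. Let $\Phi$ be the set of maps $\phi:\mathcal I\to\mathcal I$ that move at least one and at most $n$ stations.

*Definition 1:* The regret on the window $(s,t]$ and the *window regret* at time $t$ are
$$R_{s,t}=\max_{\phi\in\Phi}\sum_{\tau=s+1}^t\big[r_\tau(\phi(i_\tau))-r_\tau(i_\tau)\big],\qquad W_t=\max_{0\le s<t}R_{s,t}.$$

The case $n=1$ is conditional (internal) regret, and $n=m$ is swap regret. In this notation, Theorem 1 of [1] asserts that $\limsup_t R_{0,t}/t\le0$ for $n=1$.

*Definition 2:* A *profile with constant $c>0$* is a pair of positive nondecreasing sequences $h\le H$ with
$$h(t)H(t)=c\,d\,L_t\qquad(t\ge1).$$
It is *proper* if $h(t)^2/\ln L_t\to\infty$. A scheme *attains* it if, against every environment, almost surely
$$\limsup_{t\to\infty}\frac{R_{0,t}}{h(t)\sqrt t}\le1\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{W_t}{H(t)\sqrt t}\le1 .$$

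A distribution on joint selections is an *$\varepsilon$-CE* if no user gains more than $\varepsilon$ in expectation by replacing one station $j$ with another station $k$ whenever $j$ is selected. A CE is a $0$-CE.

### C. Example: A Limitation of RLNF

Consider a user who is alone on two proportional-fair stations with physical rates $1$ and $3/4$, and who receives truthful feedback. Every visit reports load one, so equation (9) of [1] values the other station at half its rate, which is at most $1/2$. The network-measured regret is therefore never positive.

Rule (12) of [1] then changes station with probability $\delta_t/2$ from either station, where $\sum_t\delta_t=\infty$. The probability of using the slower station tends to $1/2$, and the expected average regret tends to $1/8$. With these formulas as printed, the conclusion of Theorem 1 of [1] fails. We use a different algorithm and do not rely on that theorem.

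## IV. Reinforcement Learning With Sparse Network Feedback

Fix a profile $(h,H)$ with constant $\beta$, and set
$$\eta_t=\frac{2h(t)}{d\sqrt t}=\frac{2\beta L_t}{H(t)\sqrt t},\qquad \rho_t=e^{-\beta L_t}.\tag{1}$$
Both sequences decrease, because $L_t/\sqrt t$ decreases.

### A. Using Feedback to Estimate Regret

Given a distribution $p_t$ on $\mathcal I$, let $o_t(k)=(1-\rho_t)p_t(k)+\rho_t/m$. In each slot the user obtains one sample $(J_t,\hat r_t)$.

- *Silent mode ($\gamma\le1/2$).* The user draws $i_t$ from $o_t$, and the sample is $(i_t,r_t(i_t))$. No message is sent.
- *Assisted mode ($\gamma>1/2$).* The user draws $i_t$ from $p_t$. Independently, with probability $\rho_t$, the network sends a uniformly chosen index $J_t$ and a random bit $\hat r_t$ of mean $r_t(J_t)$. Otherwise the sample is $(i_t,r_t(i_t))$.

In both modes $J_t$ has law $o_t$, and $\hat r_t\in[0,1]$ has conditional mean $r_t(J_t)$. For $\phi\in\Phi$ define
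$$c_t^\phi(k)=\sum_{j:\phi(j)=k}p_t(j)-p_t(k),\qquad B_t(\phi)=\frac{\eta_t^2}{8}\sum_k\frac{c_t^\phi(k)^2}{o_t(k)} .$$
The gain from applying $\phi$ to $p_t$ is $X_t(\phi)=\sum_kc_t^\phi(k)(r_t(k)-\frac12)$. We estimate $\eta_tX_t(\phi)$ by
$$G_t(\phi)=B_t(\phi)-\ln\Big(1-y\big(\hat r_t-\tfrac12\big)+\frac{y^2}{8}\Big),\qquad y=\frac{\eta_tc_t^\phi(J_t)}{o_t(J_t)}.\tag{2}$$
The argument of the logarithm is at least $1-|y|/2+y^2/8\ge1/2$.

### B. The Learning Algorithm

**Algorithm 1.** Set $D_0(\phi)=0$ for all $\phi\in\Phi$. For $t=1,2,\dots$:

1. *Weights:* Put $w_t(\phi)=e^{\eta_tD_{t-1}(\phi)}-\rho_t$, and normalise $w_t$ to a distribution $q_t$ on $\Phi$.
2. *Strategy:* Let $p_t$ be the invariant distribution of the matrix $M_t(j,k)=q_t\{\phi:\phi(j)=k\}$.
3. *Selection and feedback:* Obtain $(J_t,\hat r_t)$ as in Section IV.A.
4. *Regret update:* For every $\phi$, set
$$D_t(\phi)=\max\Big\{D_{t-1}(\phi)+\frac{G_t(\phi)}{\eta_t}-\frac{d\eta_t}{4},\ -\frac{\beta L_t}{\eta_t}\Big\}.\tag{3}$$

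The weights are positive, since $\eta_tD_{t-1}\ge-\beta L_{t-1}>\ln\rho_t$. Hence $M_t$ is irreducible, and $p_t$ is unique and positive.

### C. Convergence Properties

**Theorem 1:** *Let $0\le\gamma<1$ and let $(h,H)$ be a profile with constant $\beta$. Algorithm 1 has overhead exponent $\gamma$. Against every environment, almost surely, for all large $t$ and all $0\le s<t$,*
$$R_{s,t}\le H(t)\sqrt s+h(t)\big(\sqrt t-\sqrt s\big)+C\sqrt t\Big(\sqrt{\ln L_t}+\frac{d\ln L_t}{h(t)}\Big),\tag{4}$$
*where $C$ is an absolute constant. In particular $W_t\le(1+o(1))H(t)\sqrt t$, and the algorithm attains the profile if it is proper.*

*Proof:* See Appendix A. ∎

**Theorem 2:** *Let $0\le\gamma<1$ and let $(h,H)$ be a proper profile with constant $c<\beta$. For every scheme with overhead exponent $\gamma$ there is an environment against which, almost surely, for infinitely many $t$,*
$$R_{0,t}>h(t)\sqrt t\qquad\text{or}\qquad W_t>H(t)\sqrt t .$$

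*Proof:* See Appendix B. ∎

**Corollary 1:** *A proper profile with constant $c$ is attainable with overhead exponent $\gamma\in[0,1)$ if and only if $c\ge\beta$. Moreover, over schemes with this exponent,*
$$\min_{\text{schemes}}\ \sup_{\text{environments}}\ \operatorname{ess\,sup}\ \limsup_{t\to\infty}\frac{W_t}{\sqrt{t\ln t}}=\sqrt{\min\{n,m-1\}\cdot\min\{\tfrac12,1-\gamma\}}.\tag{5}$$

*Proof:* If $c\ge\beta$, multiply $h$ and $H$ by $\sqrt{\beta/c}$ and apply Theorem 1. If $c<\beta$, multiply both by a factor strictly between $1$ and $\sqrt{\beta/c}$ and apply Theorem 2. For (5), take $h=H=\sqrt{cdL_t}$ and use $R_{0,t}\le W_t$. ∎

**Theorem 3:** *Suppose all users of a fixed finite game with payoffs in $[0,1]$ run Algorithm 1 with $n=1$, a common $\gamma$, $h=H$, and independent randomisation. Almost surely, uniformly in $0\le s<t$, the empirical distribution of play on $(s,t]$ is an $\varepsilon$-CE with*
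$$\varepsilon=(1+o(1))\frac{\sqrt{\beta t\ln t}}{t-s},$$
*and its distance from the CE set is $O(\sqrt{t\ln t}/(t-s))$, with a constant depending on the game.*

*Proof:* See Appendix C. ∎

*Remark 1:* The environment of Theorem 2 pays $1/2$ at station $m$, and $0$ or $1$ elsewhere. It can be realised, up to scale, in the proportional-fair model of [1]. Give each station $k<m$ physical rate $1$ and its own group of $g$ other users, who join it together or move together to a station outside our user's range. Give station $m$ rate $(g+2)/(2g+2)$ and no other users. The payoffs undergo an affine map of slope $g/(g+1)$, and the load of the serving station reveals nothing beyond the payoff. As $g$ is arbitrary, (5) is also the best constant valid for all such RAT games.

## V. Evaluation

Our evaluation is analytical. Table I lists values of (5).

**TABLE I. Optimal coefficient of $\sqrt{t\ln t}$**

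| Feedback bits in $t$ slots | Conditional regret | Swap regret |
|---|---|---|
| none | $1/\sqrt2$ | $\sqrt{(m-1)/2}$ |
| $t^{1/2}$ | $1/\sqrt2$ | $\sqrt{(m-1)/2}$ |
| $t^{3/4}$ | $1/2$ | $\sqrt{m-1}/2$ |
| $t^{0.99}$ | $1/10$ | $\sqrt{m-1}/10$ |

### A. Value of Signalling

Feedback begins to improve the constant at $\gamma=1/2$. Beyond that threshold, one-bit reports on random stations are asymptotically as good as any encoding. No exponent $\gamma<1$ can guarantee $W_t=o(\sqrt{t\ln t})$.

### B. Choice of Profile and Cost

An operator who favours long-run performance can take $h(t)=\sqrt{d\beta\ln L_t}$. Then (4) gives, almost surely and simultaneously,
$$R_{0,t}\le O\big(\sqrt{t\ln\ln t}\big),\qquad W_t\le O\Big(\frac{\sqrt t\,\ln t}{\sqrt{\ln\ln t}}\Big).$$

The algorithm stores one number per deviation. This is $m(m-1)$ numbers for the conditional regret of [1], but exponentially many for swap regret. The time from which (4) holds may depend on $m$, so the factor $\sqrt{m-1}$ is not a finite-horizon improvement of [8]–[10].

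## VI. Conclusion

For bounded payoffs, a fixed number of stations and adaptive opponents, we have strengthened the qualitative no-regret guarantee stated in [1] to an optimal almost-sure rate on all time windows. The rate is exact for every overhead exponent below one. We have not determined the best constant for $R_{0,t}$ alone at the scale $\sqrt{t\ln\ln t}$, or the optimal rate against oblivious opponents.

## Appendix A: Proof of Theorem 1

We use the Azuma–Hoeffding inequality in the following form. If martingale differences are bounded in absolute value by predictable quantities whose squares sum to at most a constant $V$, then their partial sums $S_j$ satisfy
$$\Pr\big(\max_j|S_j|\ge a\big)\le2e^{-a^2/(2V)}.\tag{6}$$
Apply this at times $2^i$ and use the Borel–Cantelli lemma. For differences bounded by $2$ we obtain, almost surely for all large $t$,
$$\max_{s\le t}|S_s|\le C_0\sqrt{t\ln L_t},\tag{7}$$
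with $C_0$ absolute.

Write $\mathbf E_t$ for expectation given the first $t-1$ slots and $r_t$. Constants in $O(\cdot)$ depend only on $m$ and $\beta$, and we omit $t$ and $\phi$ when they are clear. From (1), $h^2\le d\beta L_t$ and $\sum_kc^\phi(k)^2\le2$, we have
$$\frac{\eta_{t-1}}{\eta_t}\le1+\frac1t\ \ (t\ge2),\qquad \eta_t^2\le\frac{2L_t}{t},\qquad B_t\le\frac{m\eta_t^2}{4\rho_t},\qquad |X_t|\le1.\tag{8}$$
Since $\beta\le1/2$, each of $\eta_t,\rho_t,B_t$ is $O(\epsilon_t)$, where $\epsilon_t=L_tt^{-\beta}$.

**Lemma 1:** $\sum_\phi q(\phi)X(\phi)=0$ *and* $\sum_\phi q(\phi)\sum_kc^\phi(k)^2/p(k)\le d$.

*Proof:* Invariance says that $\sum_\phi q(\phi)c^\phi=0$, which gives the first claim.

Let $f(k)=\sum_{j\ne k:\phi(j)=k}p(j)$. Then $c^\phi(k)=f(k)-p(k)\mathbb 1_{\{\phi(k)\ne k\}}$. Also $\sum_{k:\phi(k)\ne k}p(k)=\sum_kf(k)$ and $f(k)+p(k)\le1$. Hence
$$\sum_k\frac{c^\phi(k)^2}{p(k)}\le\sum_k\frac{f(k)^2}{p(k)}+\sum_kf(k)\le\sum_k\frac{f(k)}{p(k)}.$$
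By invariance, the $q$-average of $f(k)/p(k)$ is $q\{\phi:\phi(k)\ne k\}$. These probabilities sum to at most $n$.

Next, $p'=p+c^\phi$ is a probability vector with $q$-average $p$, and
$$\sum_k\frac{c^\phi(k)^2}{p(k)}=\sum_k\frac{p'(k)^2}{p(k)}-1\le\sum_k\frac{p'(k)}{p(k)}-1.$$
The right side has $q$-average $m-1$. ∎

**Lemma 2:** *The estimator (2) satisfies*
$$\mathbf E_te^{-G}\le e^{-\eta X},\qquad \mathbf E_te^{G}\le e^{B}(1+\eta X+B)\le e^{\eta X+2B},$$
*and consequently $\eta X\le\mathbf E_tG\le\eta X+2B$.*

*Proof:* Put $x=\hat r_t-\frac12$ and $Y=1-yx+y^2/8$, so that $e^G=e^B/Y$. We have $\mathbf E_t[yx]=\eta X$ and $\mathbf E_t[y^2]=8B$. Thus $\mathbf E_tY=1-\eta X+B\le e^{B-\eta X}$, which is the first inequality.

Since $x^2\le1/4$,
$$(Y-1)^2=y^2\Big(x^2-\frac{yx}{4}+\frac{y^2}{64}\Big)\le\frac{y^2Y}{4}.$$
Dividing by $Y$ gives $1/Y\le2-Y+y^2/4$, so $\mathbf E_t[1/Y]\le1+\eta X+B$. The bounds on $\mathbf E_tG$ follow from Jensen's inequality. ∎

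Define $F_t(u)=e^u-\rho_tu$. This function is minimised at $\ln\rho_t=-\beta L_t$, increases on $[0,\infty)$, and satisfies $F_t(u)\ge e^u/2\ge u$.

**Lemma 3:** *Let $\xi_t(\phi)$, $\phi\in\Phi$, be adapted and bounded for each $t$. Define*
$$D_0=0,\qquad D_t=\max\{D_{t-1}+\xi_t/\eta_t,\,-\beta L_t/\eta_t\},\qquad u_t=\eta_tD_{t-1}.$$
*Suppose that, for a deterministic summable sequence $\zeta_t\ge0$,*
$$\sum_\phi\mathbf E_tF_t(u_t+\xi_t)\le(1+\zeta_t)\sum_\phi F_t(u_t)+O(\eta_t^2).\tag{9}$$
*Then almost surely, for all large $t$, all $0\le s<t$ and all $\phi$,*
$$\sum_{\tau=s+1}^t\frac{\xi_\tau(\phi)}{\eta_\tau}\le\frac{H(t)\sqrt s}{2}+\frac{5\ln L_t}{\eta_t}.\tag{10}$$

*Proof:* Let $\Psi_t=\sum_\phi F_t(\eta_tD_t)$. Truncation moves the argument to the minimiser of $F_t$, so $\Psi_t\le\sum_\phi F_t(u_t+\xi_t)$.

For $t\ge2$ write $u_t=\alpha v$, where $v=\eta_{t-1}D_{t-1}$ and $\alpha=\eta_t/\eta_{t-1}\le1$. If $v\ge0$, then $F_{t-1}(\alpha v)\le F_{t-1}(v)$. If $v<0$, then by (8),
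$$F_{t-1}(\alpha v)-F_{t-1}(v)\le e^{\alpha v}-e^v\le(1-\alpha)|v|e^{-\alpha|v|}\le\frac{1-\alpha}{\alpha}\le\frac1t .$$
Moreover,
$$F_t(u)=F_{t-1}(u)+(\rho_{t-1}-\rho_t)u\le(1+\rho_{t-1}-\rho_t)F_{t-1}(u).$$
Together with (8) and (9), these bounds give
$$\mathbf E_t\Psi_t\le(1+\zeta_t')\Psi_{t-1}+C_1L_t/t$$
for a constant $C_1$ and a deterministic summable sequence $\zeta'_t\ge0$.

The products $\Pi_t=\prod_{\tau=2}^t(1+\zeta'_\tau)$ are bounded. For fixed $T$, the process
$$\frac{\Psi_t}{\Pi_t}+C_1\sum_{\tau=t+1}^T\frac{L_\tau}{\tau},\qquad1\le t\le T,$$
is a nonnegative supermartingale with initial mean $O(L_T^2)$. The maximal inequality gives $\Pr(\max_{t\le T}\Psi_t\ge L_T^4)=O(L_T^{-2})$, which is summable along $T=2^i$.

Hence, almost surely for large $t$, we have $e^{\eta_tD_t}\le2\Psi_t\le2L_{2t}^4\le L_t^5$. The left side of (10) is at most $D_t-D_s$, and $-D_s\le H(t)\sqrt s/2$ by (1). ∎

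We apply Lemma 3 to two processes.

*1) The estimated regret.* Take $\xi=G-a$ with $a=d\eta^2/4$, which gives the process (3). Since $w=e^u-\rho$,
$$\mathbf E_tF_t(u+\xi)-F_t(u)=w\,(\mathbf E_te^\xi-1)+\rho\,(\mathbf E_te^\xi-1-\mathbf E_t\xi).\tag{11}$$
Lemma 2 gives $\mathbf E_te^G\le1+\eta X+2B(1+O(\epsilon_t))$. Average this over $q$, using Lemma 1 and $o_t\ge(1-\rho_t)p_t$:
$$\sum_\phi q(\phi)\mathbf E_te^{G(\phi)}\le1+a+O(\epsilon_t\eta^2)\le e^a\big(1+O(\epsilon_t\eta^2)\big).$$
As $0<w\le2F_t(u)$, the first terms on the right of (11) sum to at most $O(\epsilon_t\eta_t^2)\sum_\phi F_t(u)$. The coefficient is summable in $t$.

For the second term put $\theta=\eta X+2B-a$, which is uniformly bounded. By Lemma 2 and (8),
$$\mathbf E_te^\xi-1-\mathbf E_t\xi\le e^\theta-1-\theta+2B=O(\eta^2+B)=O(\eta^2/\rho).$$
Thus (9) holds.

*2) The estimation error.* Take $\xi'=\eta X-G$. Lemma 2 gives $\mathbf E_te^{\xi'}\le1$ and $-\mathbf E_t\xi'\le2B$. For every $u$, therefore,
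$$\mathbf E_tF_t(u+\xi')-F_t(u)\le2\rho B\le m\eta^2/2,$$
and (9) holds again.

Now add the two instances of (10). We have $(\xi+\xi')/\eta=X-d\eta/4$ and $\sum_{\tau=s+1}^td\eta_\tau/4\le h(t)(\sqrt t-\sqrt s)$. Hence
$$\sum_{\tau=s+1}^tX_\tau(\phi)\le H(t)\sqrt s+h(t)(\sqrt t-\sqrt s)+\frac{5d\sqrt t\ln L_t}{h(t)}.$$

The realised gain $r_t(\phi(i_t))-r_t(i_t)$ has conditional mean $X_t(\phi)$ in assisted mode. In silent mode its mean is within $2\rho_t$ of $X_t(\phi)$, and $\sum_{\tau\le t}\rho_\tau\le2\sqrt t$. Applying (7) proves (4).

The last term of (4) is $o(H(t)\sqrt t)$, because $H^2\ge d\beta L_t$ and $1/h=H/(d\beta L_t)$. For a proper profile it is also $o(h(t)\sqrt t)$. Finally, by the strong law for independent indicators, assisted mode almost surely sends $O(\sum_{\tau\le t}\rho_\tau)=O(t^\gamma)$ messages, each of $\lceil\log_2m\rceil+1$ bits. ∎

## Appendix B: Proof of Theorem 2

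In this appendix $p_t$ is the law of $i_t$ under the given scheme. The environment can compute it before choosing $r_t$.

The environment will assign each station a target probability that grows exponentially with the user's regret for not using it. A user who misses the target is penalised directly. A user who follows it pays for fluctuations that it cannot predict. We first construct these fluctuations.

### A. A Hidden Drift

Let $\nu\ge8$, $\kappa=\nu^{-1/3}$, $0<\hat\pi\le\kappa^2$ and $K=\lceil\nu/\hat\pi\rceil$. Draw $\Theta_1$ uniformly from $(-1,1)$. For $l=1,\dots,K$, draw a sign $b_l\in\{-1,1\}$ with conditional mean $\kappa\Theta_l$ and an independent *mark* $\chi_l\sim\text{Bernoulli}(\hat\pi)$. Then set
$$\Theta_{l+1}=\Theta_l-\tfrac12\chi_l\kappa b_l(1-\Theta_l^2).\tag{12}$$

**Lemma 4:** *Given $(\chi_j,\chi_jb_j)_{j<l}$, the state $\Theta_l$ is uniform on $(-1,1)$. For each $\varepsilon\in(0,1)$ there is a $\nu$ such that, for all $0<\hat\pi\le\kappa^2$, the sum $S=\sum_{l\le K}b_l$ satisfies*
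$$\mathbf E S^2\ge4(1-\varepsilon)K/\hat\pi .$$

*Proof:* If $\Theta$ is uniform, its density given the sign $b$ is $(1+\kappa b\theta)/2$. Let $P_b$ be the corresponding distribution function. At a marked step, (12) is the map $\Theta\mapsto2P_b(\Theta)-1$, which restores uniformity. An unmarked step reveals nothing and leaves the state unchanged. This proves the first claim.

At a marked step,
$$\begin{aligned}\operatorname{artanh}\Theta_{l+1}-\operatorname{artanh}\Theta_l&=\frac12\ln\frac{1-\kappa b_l(1-\Theta_l)/2}{1+\kappa b_l(1+\Theta_l)/2}\\&=-\frac{\kappa b_l}{2}+\frac{\kappa^2\Theta_l}{4}+O(\kappa^3),\end{aligned}$$
with an absolute constant. Sum over $l$ and multiply by $4/\kappa$. The inverse hyperbolic tangent of a uniform variable is square integrable, and $\|\sum_l\chi_l\|_2=O(\nu)$. Hence
$$\Big\|\sum_l\chi_l\kappa\Theta_l-2\sum_l\chi_lb_l\Big\|_2=O(\kappa^{-1}+\kappa^2\nu)=O(\nu^{1/3}).$$
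By the first claim the variables $\chi_lb_l$ are orthogonal, so $\|\sum_l\chi_lb_l\|_2=\sqrt{K\hat\pi}\ge\sqrt\nu$.

The variables $\hat\pi b_l-\chi_l\kappa\Theta_l$ are martingale differences in the full filtration. Their second moments are at most $2\hat\pi^2+2\hat\pi\kappa^2\le4\hat\pi\kappa^2$, so their sum has norm $O(\nu^{1/6})$.

The triangle inequality now gives $\|\hat\pi S\|_2\ge2\sqrt\nu-O(\nu^{1/3})$. The second claim follows because $K\hat\pi\le\nu+1$. ∎

### B. The Environment

Put $\delta=(\beta-c)/3$. Choose $\varepsilon\in(0,1/2)$ so that
$$\Gamma:=\frac{(1-\varepsilon)^3(1+\delta/c)}{(1+\varepsilon)^2}>1,$$
and then fix $\nu$ by Lemma 4. Starting from a large $T_0$, divide time into epochs $(T,T']$ with $T'=\lceil(1+\varepsilon)T\rceil$. Payoffs up to $T_0$ are arbitrary. In the epoch $(T,T']$ set
$$A=(1+\varepsilon)H(T')\sqrt{T'},\quad \lambda=\frac{(c+\delta)\ln T}{A},\quad \pi(v)=T^{\delta-\beta}e^{\lambda v},\quad \omega=\frac{(\ln T)^3}{\sqrt T}.$$
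Then $\pi(A)=T^{-\delta}$ and $\omega=o(\pi(0))$. Since $hH=cdL_t$ and $h\le H$, for large $T$ we have
$$\frac{(1+\delta/c)\,h(T')}{d(1+\varepsilon)^2\sqrt T}\le\lambda=O\Big(\sqrt{\frac{\ln T}{T}}\Big).\tag{13}$$

Write $x_t(k)=r_t(k)-\frac12$. Station $m$ always has $x_t(m)=0$. Each station $k<m$ has a *level* $v\in[0,A)$, equal to zero at the start of the epoch, and its own division of the epoch into blocks.

A block that starts at level $v$ has *target* $\pi=\pi(v)$, marking rate $\hat\pi=\pi+\omega$ and length $K=\lceil\nu/\hat\pi\rceil$. It runs a fresh copy of the chain (12), one step per slot, producing signs $b_t(k)$. The last block is cut off at $T'$ if necessary. For $T_0$ large enough,
$$\hat\pi\le2T^{-\delta}\le\kappa^2,\qquad \pi K\le\nu+1,\qquad K\le K_*:=(\nu+1)T^{\beta-\delta}.\tag{14}$$

Let $\pi_k$ be the current target of station $k$, and put $e_t(k)=\pi_kp_t(m)-p_t(k)$. Call slot $t$ *matched* if $|e_t(k)|\le\omega$ for all $k<m$. The payoffs are
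$$x_t(k)=\begin{cases}b_t(k)/2&\text{in a matched slot},\\ \operatorname{sgn}(e_t(k))/2&\text{otherwise},\end{cases}$$
where $\operatorname{sgn}0=1$.

The marks are drawn after the user's selection. In a matched slot $p_t(k)\le\hat\pi$. Station $k$ is then marked if $i_t=k$, and otherwise with probability $(\hat\pi-p_t(k))/(1-p_t(k))$. In an unmatched slot it is marked independently with probability $\hat\pi$. In both cases, given the past and the current sign, the mark is Bernoulli$(\hat\pi)$. So each block has the law of Lemma 4, and the only signs that the user receives as payoffs are marked ones.

At the end of a complete block put $\Delta=\sum_{t\in\text{block}}p_t(m)x_t(k)$. The new level is $\max\{v+\Delta,0\}$, unless this is at least $A$. In that case we say that an *overflow* occurs, and reset the level to zero.

### C. Two Almost-Sure Estimates

**Lemma 5:** *Almost surely, as $T\to\infty$ along the epochs, for each $k<m$,*
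$$\sum_{t\ \mathrm{matched}}e_t(k)b_t(k)=o(\sqrt T),\tag{15}$$
$$\sum_{\mathrm{complete\ blocks}}\pi S^2\ge4(1-\varepsilon)(T'-T)-o(T).\tag{16}$$
*The sums are over the epoch, and $S$ is the sum of the signs in a block of station $k$.*

*Proof:* Realise the random choices of the user, the environment and the network by independent seeds. Fix a sequence $\sigma$ of messages for slots $1,\dots,T'$. Define the *$\sigma$-run* by keeping the seeds of the user and the environment and delivering $\sigma$ in place of the network's messages. If necessary, extend the user rule arbitrarily to histories that cannot otherwise occur.

Consider a block of station $k$ in the $\sigma$-run. Let $\mathcal G_t$ contain the full history before the block, together with all variables in the block up to slot $t$, except for station $k$'s states $\Theta$, its unmarked signs, and the unobserved payoffs determined by those signs.

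The messages are constants and $\pi_k$ is fixed during the block. Hence $p_t$, all targets, $e_t(k)$ and the event that $t$ is matched are $\mathcal G_{t-1}$-measurable. Apart from a marked sign of station $k$, everything added to $\mathcal G_{t-1}$ in slot $t$ is generated from $\mathcal G_{t-1}$ and fresh independent randomness. The induction in Lemma 4 therefore shows that the current state of station $k$ is uniform given $\mathcal G_{t-1}$. It follows that $\mathbf E[b_t(k)\mid\mathcal G_{t-1}]=0$.

Thus, in the $\sigma$-run, the contributions of successive blocks to (15) are martingale differences. Each is bounded by $\omega$ times the length of its block, which is known when the block starts. The squared lengths sum to at most $K_*T$. By (6), (14) and $1-\beta\ge\gamma$, the sum exceeds $\omega T^{1-\delta/4}$ in absolute value with probability at most
$$2\exp\Big(-\frac{T^{\gamma+\delta/2}}{2(\nu+1)}\Big).$$

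A message sequence is determined by listing the slot and value of each of its bits. So at most $(2T'+1)^{T^{\gamma+\delta/4}}$ sequences have at most $T^{\gamma+\delta/4}$ bits. The union bound over these sequences is summable over the epochs.

The actual run coincides with the $\sigma$-run for its own message sequence. Almost surely, that sequence is among those counted for all large $T$. Since $\omega T^{1-\delta/4}=o(\sqrt T)$, this proves (15).

For (16), work in the actual run. Whether a block will be complete is known at its start. For a complete block, Lemma 4 shows that $\pi S^2$ has conditional mean at least $4(1-\varepsilon)K\pi/\hat\pi$, and $\pi/\hat\pi\to1$ uniformly. Also $0\le\pi S^2\le(\nu+1)K$. By (6) and Borel–Cantelli, the sum in (16) is eventually within $T^{1-\delta/4}$ of the sum of these conditional means. Complete blocks cover all but at most $K_*=o(T)$ slots of the epoch, so (16) follows. ∎

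### D. Accounting for the Regret

Fix an outcome on which Lemma 5 holds and on which (7) holds for all the martingales
$$\sum_{\tau\le t}\big(\mathbb 1_{\{i_\tau=j\}}-p_\tau(j)\big)\big(r_\tau(k)-r_\tau(j)\big).$$
Such outcomes have probability one. Because the profile is proper, replacing selections by their probabilities changes the gain of any deviation, on any window ending by time $t$, by $o(h(t)\sqrt t)$.

Suppose, for a contradiction, that on this outcome
$$R_{0,t}\le h(t)\sqrt t\quad\text{and}\quad W_t\le H(t)\sqrt t\qquad\text{for all large }t.\tag{17}$$

*1) Late epochs have no overflow.* If station $k$ overflows, then $\sum p_t(m)x_t(k)\ge A$ over the blocks since its level was last zero. The gain from replacing $m$ by $k$ on that window is at least $A-o(h(T')\sqrt{T'})>H(T')\sqrt{T'}$, contrary to (17).

*2) A potential inequality.* Let $Q(v)=\pi(v)/\lambda$. In each block $|\lambda\Delta|\le\lambda K_*\to0$, by (13), (14) and $\beta\le1/2$. For large $T$, therefore,
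$$Q(v+\Delta)-Q(v)\ge\pi\Delta+\tfrac12(1-\varepsilon)\lambda\pi\Delta^2.$$
Raising a negative level to zero increases $Q$. As there is no overflow, the left sides, summed over the complete blocks of station $k$, total at most $Q(A)=T^{-\delta}/\lambda=o(\sqrt T)$.

Let $Z_k=\sum_{t=T+1}^{T'}p_t(k)(r_t(m)-r_t(k))$. By the definition of $e_t(k)$,
$$Z_k=\sum_te_t(k)x_t(k)-\sum_t\pi_kp_t(m)x_t(k).$$
A complete block contributes $\pi\Delta$ to the last sum. An incomplete one contributes at most $\nu+1$ in absolute value. Using (15), we obtain
$$Z_k\ge\frac12\sum_{t\ \mathrm{unmatched}}|e_t(k)|+\frac{(1-\varepsilon)\lambda}{2}\sum_{\mathrm{complete\ blocks}}\pi\Delta^2-o(\sqrt T).\tag{18}$$

*3) Almost all slots are matched.* Suppose a late epoch has more than $T/\ln T$ unmatched slots. Then some $k<m$ has $|e_t(k)|>\omega$ in at least $T/(m\ln T)$ of them, and (18) gives
$$Z_k\ge\frac{\sqrt T(\ln T)^2}{2m}-o(\sqrt T).$$
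Since $H(T')=O(\ln T)$, this contradicts the bound on $W_{T'}$ in (17). Thus a late epoch has $o(T)$ unmatched slots.

*4) Matched slots are costly.* In a matched slot, $1-p_t(m)\le2mT^{-\delta}$ by (14). A complete block with $I$ unmatched slots therefore satisfies
$$|\Delta-S/2|\le I+mT^{-\delta}K,\qquad|\Delta+S/2|\le K.$$
Consequently
$$\pi\Delta^2\ge\tfrac14\pi S^2-(\nu+1)(I+mT^{-\delta}K).$$
Summing over blocks and using (16) and step 3 gives $\sum\pi\Delta^2\ge(1-\varepsilon)(T'-T)-o(T)$. Insert this into (18) and use (13). For every late epoch and every $k<m$,
$$Z_k\ge\tfrac12(1-\varepsilon)^3\lambda(T'-T)\ge\frac{\Gamma}{d}\,h(T')\big(\sqrt{T'}-\sqrt T\big).\tag{19}$$

*5) Summing over epochs.* Let $t$ be the end of an epoch. The ratio $h(t)/L_t=cd/H(t)$ is nonincreasing, so $h(T')\ge(1-o(1))h(t)$ uniformly for $t/L_t\le T'\le t$. Over the epochs ending in this range, the differences $\sqrt{T'}-\sqrt T$ sum to at least $\sqrt t-\sqrt{t/L_t}$. Earlier epochs contribute nonnegative amounts, apart from finitely many that contribute $O(1)$.

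The map that sends stations $1,\dots,d$ to $m$ and fixes the others belongs to $\Phi$. Sum (19) over $k\le d$ and over the epochs up to $t$, and return to realised selections. This gives
$$R_{0,t}\ge(\Gamma-o(1))\,h(t)\sqrt t .$$
Since $\Gamma>1$, this contradicts (17). ∎

## Appendix C: Proof of Theorem 3

For each user, the other users form an environment in the sense of Section III. Under the empirical distribution on $(s,t]$, that user's expected gain from replacing $j$ by $k$ is at most $R_{s,t}/(t-s)\le W_t/(t-s)$. Theorem 1, with $d=1$ and $H=\sqrt{\beta L_t}$, gives the first assertion.

Hoffman's theorem [26] states that, for a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. The constant depends only on the system. The CE set of a finite game is nonempty and is defined by such a system, which gives the second assertion. ∎
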